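# Dimension-free Jacobian complexity of nonsmooth composite optimization with reusable heavy-tailed samples, and the price of an unknown tail index

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many stochastic Jacobians are needed to find an $\epsilon$-stationary point of $f(\mathbb E[g(x;\xi)])+r(x)$. Here $f$ is Lipschitz and either smooth or convex, $r$ is convex, and the noise has a bounded $p$-th moment, $1<p\le2$. We consider dimension-free bounds, measure Jacobian noise in the Frobenius norm, and allow a sample to be evaluated at several points.

Under mean $p$-th moment Lipschitzness and smoothness, Han, Wang, Xu and Zhang use $\mathcal O(\epsilon^{-(2p-1)/(p-1)})$ Jacobians. We show that the optimal expected number is $\Theta(\epsilon^{-3})$ for every $p$, and attain it with the same order of inner function values as their methods. The lower bound holds for all randomized methods that use a dimension-independent number of function values.

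The answer changes for anytime methods, which know neither $p$ nor $\epsilon$. For convex $f$, among such methods that need $\widetilde{\mathcal O}(\epsilon^{-5})$ function values at $p=2$, the best Jacobian exponent is exactly $\max\{3,\frac{6p}{5(p-1)}\}$. These methods therefore pay a polynomial price precisely when $p<5/3$. We also give matching exponents for smooth $f$, and for sample Jacobians that are only Lipschitz in mean with a known but arbitrarily large constant.

**Keywords:** Heavy-tailed Noise, Stochastic Composite Optimization, Lower Bounds, Importance Sampling, Adaptivity

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n}\ \Psi(x):=f(G(x))+r(x),\qquad G(x)=\mathbb E[g(x;\xi)],\tag{P}$$

where each $g(\cdot;\xi):\mathbb R^n\to\mathbb R^m$ is continuously differentiable and $r$ is proper, closed and convex. As in Han, Wang, Xu and Zhang [8], the outer function is of one of two kinds.

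- Case I: $f$ is smooth.
- Case II: $f$ is convex.

The map $G$ is accessed through values $g(x;\xi)\in\mathbb R^m$ and Jacobians $\nabla g(x;\xi)\in\mathbb R^{m\times n}$. A Jacobian has $n$ times as many entries as a value, so the two are counted separately [8, 16, 18]. Both may have heavy tails.

**Assumption 1** *For some $p\in(1,2]$ and all $x$, the estimates $g(x;\xi)$ and $\nabla g(x;\xi)$ are unbiased, and*
$$\mathbb E\|g(x;\xi)-G(x)\|^p\le V_g^p,\qquad \mathbb E\|\nabla g(x;\xi)-\nabla G(x)\|^p\le V_J^p .$$

Write $q=p/(p-1)\ge2$. The normalized stochastic proximal approximation (NSPA) methods of [8] use $\mathcal O(\epsilon^{-q-2})$ Jacobians, or $\mathcal O(\epsilon^{-q-1})$ with variance reduction, when tuned to $p$ and $\epsilon$. Their bounds for decaying parameters are worse. One has an exponent quadratic in $q$, and improving it is left open in [8, Section 6].

This raises two questions. Must the number of Jacobians grow as the tails become heavier? And must a method that knows neither $p$ nor $\epsilon$ do worse than a tuned one?

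### 1.1 Related Work

For $p=2$, variance-reduced prox-linear methods solve Case II with $\mathcal O(\epsilon^{-5})$ values and $\mathcal O(\epsilon^{-3})$ Jacobians [16, 18]. For $p<2$, the bounds of [8] are the best we know of for the stationarity measure used here.

For single-layer problems, Arjevani et al. [1] proved the lower bounds $\Omega(\epsilon^{-4})$ and $\Omega(\epsilon^{-3})$ at $p=2$, building on [3]. The heavy-tailed versions $\Omega(\epsilon^{-q-2})$ and $\Omega(\epsilon^{-q-1})$ appear in [7, 11, 14]. Chen et al. [5] prove an $\widetilde\Omega(\epsilon^{-3})$ bound that permits sample reuse. These results do not treat sample values as a separate, cheaper resource, so they do not settle our questions.

Jiang [11] showed that, in the single-layer problem, the optimal total number of gradient evaluations is attainable without knowing $p$ or $\epsilon$. The outer loop of our anytime method follows that work: it restarts with doubled budgets, retains the better point, and sets the step from an estimated residual. Our lower bound shows that adaptation stops being free when the two counts are separated. Its proof is in the spirit of lower bounds for adaptive estimation [2, 13]. Prices for other unknown parameters are studied in [4].

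Sampling gradients in proportion to their norms is a known technique [19]. So is doing this with cheap scores [12] or sketches [15]. We apply this idea with Horvitz–Thompson weights [9], inside the SPIDER estimator [6] and the normalized step of [8, 17].

### 1.2 Contributions

Put $a=1$ in Case I and $a=2$ in Case II. Put $s=1$ when the variance-reduction condition of [8] (Assumption 3 below) is imposed, and $s=2$ otherwise. All results are dimension-free and use the model of Section 2.2. In it, samples can be re-evaluated and a finite mean-Lipschitz constant $\Lambda$ of the sample Jacobians is known. No complexity bound depends on $\Lambda$.

- **Known tail index.** An expected $\mathcal O(\epsilon^{-2-s})$ Jacobians suffice for every $p$, together with the $\mathcal O(\epsilon^{-aq-s})$ values of [8] (Theorem 1). No dimension-independent number of values reduces the order of the Jacobian count (Theorem 2).
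- **Unknown tail index.** Fix $A\ge2a+s$. One anytime method has, for all $p$ and up to logarithms, value exponent $\max\{A,aq+s\}$ and Jacobian exponent
$$(2+s)\max\{1,aq/A\}.$$
No anytime method with value exponent $A$ at $p=2$ has a smaller Jacobian exponent at any $p$ (Theorems 3 and 4). The choice $A=2a+s$ removes the quadratic exponent left open in [8].

**Table 1:** Exponents of $1/\epsilon$ (values; Jacobians), ignoring logarithms. The last column uses $A=2a+s$.

| Setting | [8], constant | Theorem 1 | [8], decaying | Theorem 3 |
|---|---|---|---|---|
| Case I, $s=2$ | $q+2;\ q+2$ | $q+2;\ 4$ | $2q;\ 2q$ | $q+2;\ \max\{4,q\}$ |
| Case I, $s=1$ | $q+1;\ q+1$ | $q+1;\ 3$ | $\frac{3q}2;\ \frac{3q}2$ | $q+1;\ \max\{3,q\}$ |
| Case II, $s=2$ | $2q+2;\ q+2$ | $2q+2;\ 4$ | $3q;\ 2q$ | $2q+2;\ \max\{4,\frac{4q}3\}$ |
| Case II, $s=1$ | $2q+1;\ q+1$ | $2q+1;\ 3$ | $\frac{q(2q+1)}2;\ \frac{3q}2$ | $2q+1;\ \max\{3,\frac{6q}5\}$ |

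### 1.3 Notations

The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. For a random variable, $\|Z\|_{L^2}=(\mathbb E|Z|^2)^{1/2}$. Positive constants $c,C$, and those hidden in $\mathcal O$, may depend on the constants in Assumptions 1–3. Unless stated otherwise they may also depend on $p$ and on the parameters $A,K$ of Section 4. They never depend on $m,n,\Lambda$ or $\epsilon$. The notation $\widetilde{\mathcal O}$ also hides powers of $\log(1/\epsilon)$.

The moment conditions in [8] are written in the spectral norm, although the martingale inequality used there is a Euclidean one. Under spectral-norm conditions, our upper bounds hold after multiplying $V_J,L_g,\Lambda$ by $\sqrt{\min\{m,n\}}$. Our lower bounds hold in either norm.

### 1.4 Outline

Section 2 gives the model and the basic algorithm. Sections 3 and 4 treat a known and an unknown tail index. Section 5 discusses limitations. The appendices contain all proofs.

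## 2 Screened stochastic proximal approximation

### 2.1 Two effects of heavy-tailed noise

Estimating a mean to accuracy $\epsilon$ can take $\epsilon^{-q}$ samples, because rare samples may carry part of the mean. Once a batch is drawn, however, its average can be approximated by about $\epsilon^{-2}$ of its terms, chosen in proportion to their norms. This needs only a first moment. The norm of a sample Jacobian can in turn be estimated from three values of that sample. Values can therefore locate the rare samples before any Jacobian is computed.

The second effect concerns a method that does not know $p$. If it has seen no outliers, either the noise is light or the outliers have not yet appeared. To be fast in the first situation, it must spend Jacobians on high accuracy. In the second, that effort is premature.

### 2.2 Preliminaries

**Assumption 2** *The function $f$ is $\ell_f$-Lipschitz, and in Case I its gradient is $L_f$-Lipschitz. The map $G$ is $\ell_G$-Lipschitz, and $\nabla G$ is $L_G$-Lipschitz in the operator norm. The initial point satisfies $\Psi(x_1)-\inf\Psi\le\Delta$.*

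**Assumption 3** (imposed only when $s=1$) *For all $x,y$,*
$$\mathbb E\|g(x;\xi)-g(y;\xi)\|^p\le\ell_g^p\|x-y\|^p,\qquad \mathbb E\|\nabla g(x;\xi)-\nabla g(y;\xi)\|^p\le L_g^p\|x-y\|^p .$$

Each instance also comes with a number $\Lambda\in(0,\infty)$ such that
$$\mathbb E\|\nabla g(x;\xi)-\nabla g(y;\xi)\|\le\Lambda\|x-y\|.\tag1$$
For $s=1$ we take $\Lambda=L_g$. For $s=2$, condition (1) is additional to [8], but $\Lambda$ may be arbitrarily large. It only sets the length of a finite difference.

Fix the case, the value of $s$, and positive values of the constants in the assumptions. Let $\mathcal P_p$ be the resulting class of instances, over all $m,n$ and, when $s=2$, all $\Lambda$. Jensen's inequality gives $\mathcal P_2\subseteq\mathcal P_p$.

**Stationarity.** Let $L=\ell_G^2L_f+\ell_fL_G$ in Case I and $L=\ell_fL_G$ in Case II, and put $\mu=1/(2L)$. Define
$$\mathcal M_{u,J}(d)=\begin{cases}\langle\nabla f(u),Jd\rangle&\text{in Case I},\\ f(u+Jd)-f(u)&\text{in Case II},\end{cases}$$
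$$d(x;u,J)=\arg\min_d\Big\{\mathcal M_{u,J}(d)+r(x+d)+\frac{\|d\|^2}{2\mu}\Big\}.$$
The measure used in [8] is $\mathcal G(x)=-d(x;G(x),\nabla G(x))/\mu$. We write $e(x)=\|\mathcal G(x)\|$ and call $x$ *$\epsilon$-stationary* if $e(x)\le\epsilon$.

**Methods.** A method may be randomized. It knows $f,r,x_1,\Lambda$ and the constants of the class, and has access to independent samples $\xi^1,\xi^2,\dots$. At each step it chooses a point $x$ and an index $j$, and evaluates either $g(x;\xi^j)$ or $\nabla g(x;\xi^j)$. Reporting a point is charged as one value evaluation at that point. An *anytime* method receives neither $p$ nor $\epsilon$ and reports a sequence of points.

### 2.3 The generic algorithm

Take maps $\phi_1,\dots,\phi_B:\mathbb R^n\to\mathbb R^m$ and a threshold $\theta\in(0,1]$. The *screening* procedure sets $h=\theta^2/(2\Lambda n)$, draws independent $v_{i,1},v_{i,2}\sim N(0,I_n)$, and computes
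$$\varsigma_i=\frac1h\Big(\sum_{j=1}^2\|\phi_i(hv_{i,j})-\phi_i(0)\|^2\Big)^{1/2},\qquad \pi_i=\min\Big\{1,\frac{\varsigma_i}{B\theta}\Big\}.$$
It selects each index $i$ independently with probability $\pi_i$, and returns
$$\bar\phi=\frac1B\sum_{i=1}^B\phi_i(0),\qquad \hat X=\frac1B\sum_{i\text{ selected}}\frac{\nabla\phi_i(0)}{\pi_i}.$$

A *full estimate* at $x$ with parameters $(\rho,B)$ uses fresh samples $\xi_0,\dots,\xi_B$. It evaluates $J_0=\nabla g(x;\xi_0)$, screens the maps $\phi_i(y)=g(x+y;\xi_i)-J_0y$ with $\theta=\rho^2$, and returns $(\bar\phi,J_0+\hat X)$.

**Algorithm 1** Screened NSPA

**Require:** $\rho\in(0,1]$ and an integer $B\ge1/\rho$.

Set $T=\lceil\rho^{-2}\rceil$. Set $\tau=\lceil1/\rho\rceil$ if $s=1$, and $\tau=1$ if $s=2$. For $t=1,\dots,T$:

1. If $\tau$ divides $t-1$, let $(\tilde g_t,\tilde J_t)$ be a full estimate at $x_t$ with parameters $(\rho,B)$.
2. Otherwise draw $S=\lceil B/\tau\rceil$ fresh samples and screen $\phi_i(y)=g(x_t+y;\xi_i)-g(x_{t-1}+y;\xi_i)$ with $\theta=\rho^2$. Set $(\tilde g_t,\tilde J_t)=(\tilde g_{t-1}+\bar\phi,\ \tilde J_{t-1}+\hat X)$.
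3. Set $d_t=d(x_t;\tilde g_t,\tilde J_t)$ and $x_{t+1}=x_t+\min\{1,\mu\rho/\|d_t\|\}\,d_t$.

**Return** $\bar x$, drawn uniformly from $x_1,\dots,x_T$.

Each sample is evaluated at no more than six points.

## 3 The case of a known tail index

### 3.1 Upper bound

The cost and the error of screening depend only on first moments.

**Lemma 1** *Let $\phi_1,\dots,\phi_B$ be random $C^1$ maps, independent of the Gaussian probes, and put $X_i=\nabla\phi_i(0)$. Suppose that $\mathbb E\|X_i\|\le\nu$ and $\mathbb E\|\nabla\phi_i(y)-X_i\|\le2\Lambda\|y\|$ for all $i,y$. Then at most $2\nu/\theta+1$ indices are selected in expectation, and*
$$\hat X-\frac1B\sum_iX_i=Y+R,\qquad \mathbb EY=0,\quad\mathbb E\|Y\|^2\le3\theta\nu,\quad\mathbb E\|R\|\le4\theta\sqrt\nu .$$

**Lemma 2** *On an instance in $\mathcal P_p$, and from any starting point, Algorithm 1 satisfies*
$$\mathbb E\|\tilde g_t-G(x_t)\|\le CB^{-1/q},\qquad\mathbb E\|\tilde J_t-\nabla G(x_t)\|\le C(B^{-1/q}+\rho).$$
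*A full estimate uses $3B$ values and at most $C\rho^{-2}$ Jacobians in expectation. The whole run uses at most $CB\rho^{-s}$ values and at most $C\rho^{-2-s}$ Jacobians in expectation. Here $C$ does not depend on $p$.*

**Theorem 1** *There is $C_0\ge1$, independent of $p$, such that on $\mathcal P_p$ the output of Algorithm 1 satisfies $\mathbb E\,e(\bar x)\le C_0\rho$ whenever $B\ge\rho^{-aq}$. Consequently, for $\epsilon\in(0,1]$, the choice $\rho=\epsilon/C_0$ and $B=\lceil\rho^{-aq}\rceil$ gives $\mathbb E\|\mathcal G(\bar x)\|\le\epsilon$ with $\mathcal O(\epsilon^{-aq-s})$ values and an expected $\mathcal O(\epsilon^{-2-s})$ Jacobians.*

### 3.2 Lower bound

Further value evaluations cannot improve the Jacobian exponent.

**Theorem 2** *There is $c>0$ with the following property. For every $\epsilon\in(0,c]$, every integer $M\ge1$ and every method, there is an instance in $\mathcal P_2$ with $m=1$, linear $f$, $r=0$ and $n=\mathcal O(\epsilon^{-s}(M+\epsilon^{-s}))$ on which the following holds with probability at least $3/4$. The method reports no $\epsilon$-stationary point as long as it has made at most $M$ evaluations in total and at most $c\epsilon^{-2-s}$ Jacobian evaluations.*

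**Remark 1** Suppose a method guarantees $\mathbb E\|\mathcal G(\bar x)\|\le\epsilon$ on $\mathcal P_p$, with an expected number of evaluations bounded independently of the instance. Theorem 2 at accuracy $5\epsilon$, together with Markov's inequality, shows that it needs $\Omega(\epsilon^{-2-s})$ Jacobians in expectation. The optimal order is thus $\epsilon^{-3}$ for $s=1$ and $\epsilon^{-4}$ for $s=2$, in both cases and for every $p$. The dimension must grow with $M$, since $n+1$ values approximate a Jacobian.

## 4 The case of an unknown tail index

### 4.1 Upper bound

The next method doubles its value budget at each stage. It chooses its target accuracy from the measured residual of its current point. Of the problem constants, it uses only $\mu$ and $\Lambda$.

**Algorithm 2** Anytime screened NSPA

**Require:** $A\ge2a+s$.

Set $y_0=x_1$ and $\hat e_0=1$. For $k=1,2,\dots$:

1. Set $\rho_k=\max\{2^{-k/A},\min\{1,\hat e_{k-1}/k\}\}$.
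2. Run Algorithm 1 from $x_1$ with $\rho=\rho_k$ and $B=\lceil2^k\rho_k^s\rceil$. Call its output $y_k'$.
3. At each $y\in\{y_{k-1},y_k'\}$, form a full estimate $(\tilde g,\tilde J)$ with parameters $(2^{-k/A},2^k)$, and compute $\tilde e(y)=\|d(y;\tilde g,\tilde J)\|/\mu$.
4. Let $y_k$ be the point with the smaller $\tilde e$. Set $\hat e_k=\tilde e(y_k)$ and report $y_k$.

Step 2 is well defined because $2^k\rho_k^s\ge\rho_k^{s-A}\ge1/\rho_k$.

**Theorem 3** *Fix $A\ge2a+s$. For every $p\in(1,2]$, every instance in $\mathcal P_p$ and every $\epsilon\in(0,1/2]$, there is a stopping stage $k_\epsilon$ of Algorithm 2 such that*
$$\mathbb E\sup_{k\ge k_\epsilon}\|\mathcal G(y_k)\|\le\epsilon .$$
*Through stage $k_\epsilon$, the number of values and the expected number of Jacobians are, respectively,*
$$\widetilde{\mathcal O}\big(\epsilon^{-\max\{A,\,aq+s\}}\big)\qquad\text{and}\qquad\widetilde{\mathcal O}\big(\epsilon^{-(2+s)\max\{1,\,aq/A\}}\big).$$

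The stage $k_\epsilon$ depends on $p$ and $\epsilon$, but the algorithm does not.

### 4.2 Lower bound

A guarantee at $p=2$ alone already forces this Jacobian exponent.

**Theorem 4** *Let $A\ge2+s$ and $K\ge1$. Suppose that an anytime method has the following property. On every instance in $\mathcal P_2$ and for every $\epsilon\in(0,1)$, with probability at least $1/2$ it reports an $\epsilon$-stationary point within its first $K\epsilon^{-A}$ value evaluations.*

*Then for every $p\in(1,2]$ there is $c>0$ such that, for all sufficiently small $\epsilon$, some instance in $\mathcal P_p$ has the following property. With probability at least $1/8$, the method evaluates at least*
$$c\,\epsilon^{-(2+s)\max\{1,\,aq/A\}}$$
*Jacobians before it reports any $\epsilon$-stationary point.*

**Remark 2** A value bound $\widetilde{\mathcal O}(\epsilon^{-A})$ satisfies the hypothesis with any exponent larger than $A$. The exponent in the conclusion is continuous in $A$, so Theorems 3 and 4 match for every $A\ge2a+s$. The Jacobian exponent of Theorem 1 survives exactly when $aq\le A$. No finite $A$ preserves it for all $p$.

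**Remark 3** Consider Case II with $s=1$ and $A=5$. The optimal Jacobian exponent is $\max\{3,6q/5\}$, which equals $3$ exactly when $p\ge5/3$. It is at most the tuned exponent $q+1$ of [8] exactly when $p\ge5/4$. Hence Algorithm 2 meets both tuned bounds of [8], up to logarithms, simultaneously for all $p\ge5/4$. No anytime method meets them both at $p=2$ and at some $p<5/4$. This includes methods that do not reuse samples.

## 5 Conclusions and discussions

In the model of Section 2.2, heavy tails do not change the optimal order of the number of Jacobians when $p$ is known. For anytime methods with value exponent $A\ge2a+s$ at $p=2$, they multiply the optimal Jacobian exponent by $\max\{1,aq/A\}$.

The saving in Theorem 1 concerns Jacobian evaluations, and the number of samples drawn is not reduced. We have not proved that the value exponents are optimal. The algorithms use large batches and exact finite differences, so they do not address the small-batch question of [8]. The lower bounds use dimensions that grow polynomially with the value budget and with $1/\epsilon$.

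## A Technical Lemmas

**Lemma 3** ([10, Lemma 10]) *If $D_1,\dots,D_N$ are martingale differences in a Euclidean space with finite $p$-th moments, $p\in(1,2]$, then $\mathbb E\|\sum_jD_j\|^p\le2\sum_j\mathbb E\|D_j\|^p$.*

The next lemma is a variant of the one-step estimates in [8, 18]. For an estimate $(u,J)$ at $x$, put $\delta_g=\|u-G(x)\|$ and $\delta_J=\|J-\nabla G(x)\|$, and define
$$(\alpha,\beta)=\begin{cases}(\ell_f\delta_J+\ell_GL_f\delta_g,\ 0)&\text{in Case I},\\(\ell_f\delta_J,\ 2\ell_f\delta_g)&\text{in Case II}.\end{cases}$$

**Lemma 4** *Let $x\in\operatorname{dom}r$, $\tilde d=d(x;u,J)$ and $\tilde e=\|\tilde d\|/\mu$. For $\rho>0$, let $x^+=x+\kappa\tilde d$ with $\kappa=\min\{1,\rho/\tilde e\}$. Then*
$$\big(\sqrt{e(x)}-\sqrt{\tilde e}\big)^2\le\alpha+\sqrt{2\beta/\mu},\tag2$$
$$\tfrac34\mu\rho\,(\tilde e-\rho/4)\le\Psi(x)-\Psi(x^+)+\mu\rho\alpha+\beta.\tag3$$

*Proof.* Write $\mathcal M=\mathcal M_{G(x),\nabla G(x)}$ and $\widetilde{\mathcal M}=\mathcal M_{u,J}$. Both are convex and vanish at $0$. Assumption 2 gives, for all $d$,
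$$|\widetilde{\mathcal M}(d)-\mathcal M(d)|\le\alpha\|d\|+\beta,\qquad f(G(x+d))\le f(G(x))+\mathcal M(d)+\tfrac L2\|d\|^2.\tag4$$

Let $d^*$ be the exact step and $e=e(x)$. Both subproblems are $1/\mu$-strongly convex. Adding their optimality inequalities gives
$$\|d^*-\tilde d\|^2/\mu\le\alpha(\|d^*\|+\|\tilde d\|)+2\beta,$$
so $(e-\tilde e)^2\le\alpha(e+\tilde e)+2\beta/\mu$. With $D_\pm=(\sqrt e\pm\sqrt{\tilde e})^2$, this implies $(D_--\alpha)D_+\le2\beta/\mu$. Since $D_+\ge D_--\alpha$, inequality (2) follows.

Strong convexity also gives $\widetilde{\mathcal M}(\tilde d)+r(x+\tilde d)-r(x)\le-\mu\tilde e^2$. By convexity,
$$\widetilde{\mathcal M}(\kappa\tilde d)+r(x^+)-r(x)\le-\kappa\mu\tilde e^2 .$$
Using (4), $L\mu=1/2$ and $\|\kappa\tilde d\|\le\mu\rho$, we obtain
$$\Psi(x^+)-\Psi(x)\le-\tfrac34\mu\kappa\tilde e^2+\mu\rho\alpha+\beta .$$
Finally, $\kappa\tilde e^2=\min\{\tilde e^2,\rho\tilde e\}\ge\rho(\tilde e-\rho/4)$, which proves (3). □

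## B Proofs in Section 3

### B.1 Proof of Lemma 1

Let $W_i=[v_{i,1},v_{i,2}]$ and $\delta_i=\big|\varsigma_i-\|X_iW_i\|\big|$. Integrating along the two probes gives
$$\mathbb E\delta_i\le\sum_{j=1}^2\int_0^12\Lambda th\,\mathbb E\|v_{i,j}\|^2\,dt=2\Lambda hn=\theta^2 .$$
Thus $\mathbb E\varsigma_i\le\sqrt2\nu+\theta^2$, and $\mathbb E\sum_i\pi_i\le2\nu/\theta+1$.

Indices with $X_i=0$ contribute no error, and the ratios below are read as zero for them. Given $X_i\ne0$, the singular value decomposition shows that $\|X_iW_i\|^2/\|X_i\|^2$ is a convex combination of $\chi^2_2$ variables. The function $t^{-1/2}$ is convex, and $\mathbb E(\chi_2^2)^{-1/2}=\int_0^\infty\exp(-t^2/2)\,dt<3/2$. Therefore
$$\mathbb E\frac{\|X_i\|^2}{\|X_iW_i\|}\le\frac32\nu.\tag5$$

Call $i$ *good* if $X_i\neq0$ and $\varsigma_i\ge\|X_iW_i\|/2$. Let $I_i$ indicate selection. The error is $B^{-1}\sum_i(I_i/\pi_i-1)X_i$, with $I_i/\pi_i=0$ when $\pi_i=0$. Let $Y$ be the part over good indices and $R$ the rest.

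Given the maps and probes, the terms of $Y$ are independent and centered. Also $1/\pi_i-1\le B\theta/\varsigma_i$. By (5),
$$\mathbb E\|Y\|^2\le\frac{2\theta}B\sum_i\mathbb E\frac{\|X_i\|^2}{\|X_iW_i\|}\le3\theta\nu .$$
Every other index with $X_i\neq0$ has $2\delta_i>\|X_iW_i\|$, and the conditional mean of $|I_i/\pi_i-1|$ is at most $2$. By Cauchy–Schwarz and (5),
$$\mathbb E\|R\|\le\frac2B\sum_i\mathbb E\Big[\|X_i\|\Big(\frac{2\delta_i}{\|X_iW_i\|}\Big)^{1/2}\Big]\le2\sqrt{2\theta^2}\sqrt{3\nu/2}\le4\theta\sqrt\nu .\qquad\square$$

### B.2 Proof of Lemma 2

We apply Lemma 1 conditionally on the past. Its smoothness hypothesis follows from (1). A full estimate has $\nu=2V_J$. An increment, which occurs only when $s=1$, has $\nu=L_g\mu\rho$ because $\|x_t-x_{t-1}\|\le\mu\rho$.

The error $\tilde J_t-\nabla G(x_t)$ accumulates over one full estimate and fewer than $\tau$ increments. Each of these contributes the sampling error of its batch average, a term $Y$, and a term $R$. We bound the three sums separately, using $\rho\tau\le2$. Terms containing $L_g$ are absent when $s=2$.

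By Lemma 3, the sum of the sampling errors has expected norm at most
$$2V_JB^{-1/q}+4L_g\mu\rho\,\tau^{1/p}S^{-1/q}\le(2V_J+4L_g\mu\rho\tau)B^{-1/q}\le CB^{-1/q}.$$
The same computation with $V_g$ and $\ell_g$ bounds the error of $\tilde g_t$.

The terms $Y$ are martingale differences, so their sum has second moment at most $3\rho^2(2V_J+\tau L_g\mu\rho)\le C\rho^2$. The terms $R$ have total expected norm at most $4\rho^2(\sqrt{2V_J}+\tau\sqrt{L_g\mu\rho})\le C\rho$. This proves the error bounds.

There are at most $C\rho^{-s}$ full estimates. Each uses $3B$ values and an expected $\mathcal O(\rho^{-2})$ Jacobians. For $s=1$ there are also at most $T$ increments. Each uses $6S\le12B\rho$ values and an expected $\mathcal O(\rho^{-1})$ Jacobians. Summing gives the stated costs. □

### B.3 Proof of Theorem 1

Let $\alpha_t,\beta_t,\tilde e_t$ be the quantities of Lemma 4 at iteration $t$. Since $B^{-1/q}\le\rho^a$, Lemma 2 gives $\mathbb E\alpha_t\le C\rho$ and $\mathbb E\beta_t\le C\rho^2$. Summing (3) yields
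$$\frac1T\sum_{t=1}^T\mathbb E\tilde e_t\le\frac{4\Delta}{3\mu\rho T}+C\rho\le C\rho .$$
By (2), $e(x_t)\le2\tilde e_t+2\alpha_t+2\sqrt{2\beta_t/\mu}$. Hence $\mathbb E\,e(\bar x)\le C_0\rho$. The costs follow from Lemma 2. □

### B.4 Proof of Theorem 2

We use a chain in the style of [3], with noise confined smoothly to its active end as in [1]. Each link has its own block of variables and carries Gaussian noise. This lets us control what the values reveal.

Fix a nondecreasing $C^\infty$ function $\gamma$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Put $\Gamma=\gamma^2$, so that $(\Gamma')^2\le C\Gamma$. On $\mathbb R^{n_0}$ let
$$\psi(x)=\sqrt{1+\|x\|^2},\qquad\varphi(x)=\nabla\psi(x)=x/\psi(x).$$
Then $\|\varphi\|<1$ and $\nabla\varphi=(I-\varphi\varphi^\top)/\psi$. The first two derivatives of $\varphi$ are bounded in operator norm, independently of $n_0$. Set
$$b_0=1+4\max\Gamma',\qquad\psi_0=\sqrt{8b_0},\qquad\eta=1/(4\psi_0).$$

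In this subsection $T$ denotes the length of the chain. Call $U=(u_1,\dots,u_T)\in(\mathbb R^{n_0})^T$ *admissible* if $1/2\le\|u_i\|^2\le2$ for all $i$. For a point $x$ with blocks $x_{[1]},\dots,x_{[T]}$, put $t_0=1$ and
$$t_i=\langle u_i,\varphi(x_{[i]})\rangle,\qquad\Sigma_i=\sum_{l\ge i}\Gamma(t_l),\qquad\Theta_i=\Gamma(t_{i-1})\big(1-\gamma(\Sigma_i)\big).$$
For independent $z_1,\dots,z_T\sim N(0,I/n_0)$, define
$$F(x)=\sum_{i=1}^T\Big(\eta\,\psi(x_{[i]})-\Gamma(t_{i-1})(2+t_i)\Big),\qquad H(x;z)=\sum_{i=1}^T\Theta_i\,\langle z_i,\varphi(x_{[i]})\rangle .$$

**Lemma 5** *For admissible $U$, the following hold with an absolute constant $C$.*

*(a) $F(0)-\inf F\le4T$, $\|\nabla F\|\le C\sqrt T$, and $\nabla F$ is $C$-Lipschitz.*

*(b) If $t_T<1/2$, then $\|\nabla F(x)\|\ge\eta/3$.*

*(c) $H$ and $\nabla H$ are centered, and $\mathbb E\big[H^2+\|\nabla H\|^2+\|\nabla^2H\,v\|^2\big]\le C$ for every $x$ and every unit vector $v$.*

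*Proof.* (a) We have $F(0)\le\eta T$ and $F\ge\eta T-4T$. The gradient has bounded blocks, and the Hessian is block tridiagonal with bounded blocks.

(b) Let $i$ be the first index with $t_i<1/2$, so that $\Gamma(t_{i-1})=1$. Abbreviate $u=u_i$, $t=t_i$, $y=\varphi(x_{[i]})$ and $\psi=\psi(x_{[i]})$. Block $i$ of the gradient is
$$v=\eta y-\frac b\psi(u-ty),\qquad b=1+\Gamma'(t)(2+t_{i+1})\in[1,b_0],$$
with $b=1$ if $i=T$. If $\psi\ge\psi_0$, then
$$\langle v,y\rangle=\eta(1-\psi^{-2})-bt\psi^{-3}\ge\frac{3\eta}4-\frac{b_0}{2\psi_0^3}=\frac\eta2 .$$
If $\psi<\psi_0$, consider instead
$$-\langle v,u\rangle=\frac b\psi(\|u\|^2-t^2)-\eta t .$$
For $|t|\le1/2$ this is at least $1/(4\psi_0)-\eta/2=\eta/2$. For $t<-1/2$ it is at least $-\eta t\ge\eta/2$. In every case $\|v\|\ge\eta/(2\sqrt2)\ge\eta/3$.

(c) The summands of $H$ are linear in the independent centered vectors $z_i$, so their second moments add. Since $\mathbb E\|z_i\|^2=1$, the product rule reduces the claim to
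$$\sum_i\big(\Theta_i^2+\|\nabla\Theta_i\|^2+\|\nabla^2\Theta_i\,v\|^2\big)\le C.\tag6$$
Terms with $\Sigma_i\ge1/2$ vanish. The other indices form a final segment $I$ of $\{1,\dots,T\}$. Writing $P_i=\Gamma(t_{i-1})$, we therefore have $\sum_{i\in I}P_i\le3/2$.

For $i\in I$ we have $\|\nabla\Sigma_i\|^2\le C\Sigma_i\le C$, and $\nabla^2\Sigma_i$ is block diagonal with bounded blocks. So $1-\gamma(\Sigma_i)$ has bounded gradient and Hessian at $x$. Moreover,
$$P_i^2+\|\nabla P_i\|^2\le CP_i,\qquad\|\nabla^2P_i\,v\|\le C\|v_{[i-1]}\|,$$
where $v_{[0]}=0$. Thus term $i$ of (6) is at most $C(P_i+\|v_{[i-1]}\|^2)$. Summing over $I$ proves (6). □

**Lemma 6** *Let $\sigma\ge1$ and $n_0=2^{11}(M+T)$. Suppose a method makes at most $M$ evaluations of the sample functions $F-\sigma H(\cdot;z^j)$, of which at most $2^{-12}\sigma^2T$ are gradient evaluations. Then there is an admissible $U$ for which, with probability at least $3/4$, every queried point has $t_T<1/4$.*

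*Proof.* Draw $u_1,\dots,u_T\sim N(0,I/n_0)$ independently. Label the samples in order of first use, so that $j\le M$, and put $o_i^j=u_i+\sigma z_i^j$. The estimates below hold conditionally on the method's internal randomness.

*Step 1: a simulated oracle.* We answer queries in phases $i=1,\dots,T$. In phase $i$ we use the sample function with $\Gamma(t_l)$ replaced by $0$ for every $l\ge i$. This truncated function is
$$-\Gamma(t_{i-1})\big(2+\langle o_i^j,\varphi(x_{[i]})\rangle\big)+\big(\text{a function of $x$ determined by }u_l,z_l^j\text{ for }l<i\big).$$
It agrees with the true sample function near any point at which $t_l<1/4$ for all $l\ge i$.

We keep a record that determines all simulated answers. At the start of phase $i$ it contains $u_l$ and $z_l^j$ for all $l<i$ and all $j$. A value query adds $\langle o_i^j,\varphi(x_{[i]})\rangle$, and a gradient query adds $o_i^j$. Let $\hat u$ be the conditional mean of $u_i$ given the record. Phase $i$ ends after the first query that makes $\|\hat u\|\ge1/8$. The simulation stops when phase $T$ ends or the method stops.

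Each observation is a linear function of Gaussian variables, chosen from the preceding record. By induction, the conditional law is the Gaussian law obtained by treating the realized linear functions as fixed.

*Step 2: the simulation is accurate.* Before a query in phase $i$, every $u_l$ with $l\ge i$ has conditional mean of norm less than $1/8$ and conditional covariance at most $I/n_0$. So the query has $t_l\ge1/4$ with probability at most $\exp(-n_0/128)$. Except with probability $MT\exp(-n_0/128)$, this never happens. In that case the simulated and true interactions agree until the simulation stops.

*Step 3: phases are rarely short.* Put $k=\lfloor2^{-11}\sigma^2\rfloor$. Call a phase *short* if it ends after at most $k$ gradient queries. Condition on the record at the start of phase $i$, when the variables of block $i$ still have their prior law. Stop when the phase ends, when the method stops, or just before gradient query $k+1$ of the phase, whichever comes first.

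Let $\mathcal S$ index the samples used in these gradient queries, and let $\mathcal W$ be the span of the vectors $\varphi(x_{[i]})$ queried in the phase. Then $|\mathcal S|\le k$ and $\dim\mathcal W\le M$. The observations are linear functions of $(o_i^j)_{j\in\mathcal S}$ and of the projections of $u_i$ and all $z_i^j$ onto $\mathcal W$.

For fixed $\mathcal S$ and $\mathcal W$, conditioning on this larger collection leaves $u_i$ with covariance
$$\frac{\sigma^2}{n_0(\sigma^2+|\mathcal S|)}\,\Pi_{\mathcal W^\perp},$$
where $\Pi_{\mathcal W^\perp}$ is the orthogonal projection. The actual conditional covariance dominates this matrix, so its trace is at least $(1-M/n_0)(1-k/\sigma^2)\ge1-2^{-10}$. Since $\mathbb E\|u_i\|^2=1$, we get $\mathbb E\|\hat u\|^2\le2^{-10}$ at the stopping time. By Markov's inequality, the phase is short with probability at most $1/16$.

*Step 4: conclusion.* If all $T$ phases end, the gradient budget forces at least $T/2$ of them to be short. By Markov's inequality this has probability at most $1/8$. By Chebyshev's inequality, $U$ is inadmissible with probability at most $8T/n_0$. Hence, with probability at least
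$$\tfrac78-MT\exp(-n_0/128)-8T/n_0\ge\tfrac34,$$
$U$ is admissible and every true query has $t_T<1/4$. Averaging over $U$ gives a fixed admissible choice. □

*Proof of Theorem 2.* Let $\ell=\ell_f/\sqrt2$, $f(u)=\ell u$, $r=0$ and $x_1=0$. For a small constant $c_1>0$ and $\epsilon\le c_1$, set
$$\varkappa=\frac{6\epsilon}{\ell\eta},\qquad\sigma=\frac{c_1}\epsilon,\qquad\lambda=\sigma^{1-s},\qquad T=\lfloor\sigma^s\rfloor,$$
$$g_0(x;z)=\varkappa\lambda\,\big(F(x/\lambda)-\sigma H(x/\lambda;z)\big).\tag7$$
By Lemma 5, this instance satisfies Assumptions 1–3 at $p=2$ with constants at most $C$ times the following.

| $\Delta$ | $\ell_G$ | $L_G$ | $V_g$ | $V_J$ | $\ell_g$ | $L_g$ |
|---|---|---|---|---|---|---|
| $\varkappa\lambda T$ | $\varkappa\sqrt T$ | $\varkappa/\lambda$ | $\varkappa\lambda\sigma$ | $\varkappa\sigma$ | $\varkappa(\sqrt T+\sigma)$ | $\varkappa\sigma/\lambda$ |

The first six entries are $\mathcal O(\varkappa\sigma)=\mathcal O(c_1)$, and so is the last when $s=1$. Choose $c_1$ so that the instance uses at most half of each of these bounds that the class imposes. When $s=2$, the last entry supplies a finite $\Lambda$ that does not depend on $U$.

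By Lemma 5(b), $e(x)=\ell\varkappa\|\nabla F(x/\lambda)\|\ge2\epsilon$ whenever $t_T<1/2$ at $x/\lambda$. Also $2^{-12}\sigma^2T\ge c\epsilon^{-2-s}$. Stop the method before it exceeds either budget and apply Lemma 6. □

## C Proofs in Section 4

### C.1 Proof of Theorem 3

Put
$$A'=\max\{A,aq\},\qquad A''=\max\{A,aq+s\},\qquad\epsilon_k=2^{-k/A''},\qquad E_k=\sqrt{e(y_k)}.$$
Let $\zeta_k$ be the larger of the two errors $|\sqrt{e(y)}-\sqrt{\tilde e(y)}|$ in step 3 of stage $k$. By (2) and Lemma 2,
$$\mathbb E\zeta_k^2\le C\big(2^{-k/(aq)}+2^{-k/A}\big)\le C2^{-k/A'}\le C\epsilon_k.\tag8$$
The selection rule gives
$$|E_k-\sqrt{\hat e_k}|\le\zeta_k,\qquad E_k\le\min\Big\{E_{k-1},\sqrt{e(y_k')}\Big\}+2\zeta_k.\tag9$$

*Step 1: the error at a fixed stage.* Let $k\ge2$. If $\rho_k\ge\epsilon_k$, then $2^k\rho_k^s\ge\rho_k^{-aq}$. Theorem 1 then bounds the conditional mean of $e(y_k')$ by
$$C_0\rho_k\le C_0(\hat e_{k-1}/k+\epsilon_k).$$
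If $\rho_k<\epsilon_k$, then $\hat e_{k-1}<k\epsilon_k$, and so $E_{k-1}\le\sqrt{k\epsilon_k}+\zeta_{k-1}$.

Apply (9) on each of these two events. With (8) and $\epsilon_{k-1}\le2\epsilon_k$, we obtain
$$\|E_k\|_{L^2}\le\sqrt{C_0/k}\,\|E_{k-1}\|_{L^2}+C\sqrt{k\epsilon_k}.$$
Thus $\omega_k=\|E_k\|_{L^2}/\sqrt{k\epsilon_k}$ satisfies $\omega_k\le\sqrt{2C_0/k}\,\omega_{k-1}+C$.

Inequality (3), with exact estimates and $\rho=e(x_1)$, gives $e(x_1)^2\le16\Delta/(9\mu)$. So $\omega_1\le C$ by (9). The coefficient in the recursion tends to zero, so $\omega_k$ is bounded, and
$$\mathbb E\,e(y_k)\le Ck\epsilon_k.\tag{10}$$

*Step 2: the stopping stage.* Let $k_0=\lceil A'\log_2(1/\epsilon)\rceil$, and let $k_1$ be the first $k\ge k_0$ with $k\epsilon_k\le\epsilon$. Then $k_1=\mathcal O(\log(1/\epsilon))$ and $2^{k_1}=\widetilde{\mathcal O}(\epsilon^{-A''})$. Define $k_\epsilon$ as the first $k\in[k_0,k_1]$ with $\hat e_k\le\epsilon$, or as $k_1$ if there is none.

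By (8), the sum $Z=\sum_{k\ge k_0}\zeta_k$ satisfies $\|Z\|_{L^2}\le C\sqrt\epsilon$. By (9),
$$\sup_{k\ge k_\epsilon}E_k\le\sqrt\epsilon+E_{k_1}+3Z .$$
Together with (10), this gives $\mathbb E\sup_{k\ge k_\epsilon}e(y_k)\le C\epsilon$.

*Step 3: the costs.* By Lemma 2, stage $k$ uses $\mathcal O(2^k)$ values. The total is therefore $\widetilde{\mathcal O}(\epsilon^{-A''})$.

Given the past, stage $k$ uses an expected $\mathcal O(\rho_k^{-2-s}+2^{2k/A})$ Jacobians. The event $\{k\le k_\epsilon\}$ is determined before that stage. For $k\le k_0$ we have $\rho_k\ge2^{-k_0/A}\ge\epsilon^{A'/A}/2$. For $k_0<k\le k_\epsilon$ we have $\hat e_{k-1}>\epsilon$, so $\rho_k\ge\epsilon/k_1$. The expected total is thus
$$\widetilde{\mathcal O}\big(\epsilon^{-(2+s)A'/A}+\epsilon^{-2A''/A}\big).$$
The first term dominates, because $2A''\le2(A'+s)\le(2+s)A'$. Replacing $\epsilon$ by $\epsilon/C$ completes the proof. □

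### C.2 Proof of Theorem 4

*Step 1: the guarantee at $p=2$ forces early Jacobians.* For small $\epsilon_0$, let
$$Q=\lfloor c\epsilon_0^{-2-s}\rfloor,\qquad M=\lceil K\epsilon_0^{-A}\rceil+Q\le C\epsilon_0^{-A},$$
with $c$ from Theorem 2. Take the instance that Theorem 2 provides for $(\epsilon_0,M)$. With probability at least $3/4+1/2-1=1/4$, the event of that theorem and the event in our hypothesis both occur.

On their intersection, the first $\epsilon_0$-stationary report comes within $K\epsilon_0^{-A}$ values, so it must come after more than $Q$ Jacobians. Hence
$$\Pr\big(\text{the $Q$-th Jacobian is among the first $M$ evaluations and precedes every $\epsilon_0$-stationary report}\big)\ge\tfrac14.\tag{11}$$
Taking $\epsilon_0=\epsilon$ proves the theorem when $aq\le A$.

*Step 2: a rare perturbation.* Now let $aq>A$, and put $\epsilon_0=C_2\epsilon^{aq/A}$ for a large constant $C_2$. Let $g_0$ be the function (7) at accuracy $\epsilon_0$. Add variables $w\in\mathbb R^{16M}$, initially zero. Add to each sample an independent Bernoulli variable $\chi$ with mean $\pi=1/(16M)$.

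For $v\in\{0,\mathbf e_1,\dots,\mathbf e_{16M}\}$, where the $\mathbf e_j$ are the coordinate vectors, define an instance with $r=0$ as follows. In Case I, with a small constant $c_2>0$, let
$$f(u)=\ell u,\qquad g(x,w;z,\chi)=g_0(x;z)+c_2\psi(w)-\frac{3\epsilon}\ell\,\frac\chi\pi\,\sin\langle v,w\rangle .$$
In Case II, let
$$f(u_0,u)=\ell(u_0+\|u\|),\qquad g(x,w;z,\chi)=\Big(g_0(x;z),\ \frac{2\epsilon}\ell\Big(w-2\mu\epsilon\frac\chi\pi v\Big)\Big).$$
The second construction uses the known fact that a value error of order $\epsilon^2$ can change the prox-linear residual by order $\epsilon$. A one-dimensional example appears in [20, Proposition H.1].

We check that these instances lie in the class. Since $(\mathbb E(\chi/\pi)^p)^{1/p}=\pi^{-1/q}$, the random term adds at most
$$C\epsilon^a\pi^{-1/q}\le C\epsilon^a\epsilon_0^{-A/q}=CC_2^{-A/q}$$
to the constants in Assumptions 1 and 3. All other additions to the constants, including the initial gap, are $\mathcal O(c_2+\epsilon)$. The function $g_0$ uses at most half of each bound.

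So for $C_2$ large and $c_2,\epsilon$ small, every instance lies in $\mathcal P_p$, and the one with $v=0$ lies in $\mathcal P_2$. One value of $\Lambda$ serves for all $U$ and $v$, so the method receives the same input on all of them.

*Step 3: a point is $\epsilon$-stationary for at most one $v=\mathbf e_j$.* In Case I, stationarity requires
$$\|\ell c_2\varphi(w)-3\epsilon\cos(w_j)\mathbf e_j\|\le\epsilon .$$
This gives $\|\varphi(w)\|\le4\epsilon/(\ell c_2)$, so $\cos w_j>2/3$ for small $\epsilon$. Coordinate $j$ of $\ell c_2\varphi(w)$ then exceeds $\epsilon$, while every other coordinate is at most $\epsilon$. This determines $j$.

In Case II, the subproblem separates in $x$ and $w$. The $w$-part of $\mathcal G$ has norm $\min\{2\epsilon,\|w-2\mu\epsilon\mathbf e_j\|/\mu\}$. Stationarity thus requires $\|w-2\mu\epsilon\mathbf e_j\|\le\mu\epsilon$, and these balls are disjoint.

*Step 4: coupling.* For $v=0$ the added terms are known and deterministic, so the method induces a method for $g_0$ alone. The $x$-part of $\mathcal G$ is unchanged by the added terms. Step 1 therefore applies, and we can fix $U$ so that (11) holds on the instance $v=0$.

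Run the method on all the instances with the same samples and internal randomness, labelling samples in order of first use. Except with probability $M\pi=1/16$, the first $M$ samples have $\chi=0$. In that case the first $M$ evaluations are identical for every $v$.

Draw $j$ uniformly from $\{1,\dots,16M\}$, independently of everything else. By Step 3, the probability that one of the first $M$ points of the run with $v=0$ is $\epsilon$-stationary for $v=\mathbf e_j$ is at most $1/16$.

So, with probability at least $1/4-1/16-1/16=1/8$, the run with $v=\mathbf e_j$ evaluates $Q$ Jacobians before it reports any $\epsilon$-stationary point. By averaging, this holds for some fixed $j$. Finally, $Q\ge c\epsilon^{-(2+s)aq/A}$ for small $\epsilon$. □
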